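\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\der}{\mathrm{d}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\numberwithin{equation}{section}

\title{$\beta$-mixing of the zeros of stationary Gaussian fields\\ up to the Landau density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the zeros of a field $F:\R^d\to\R^d$ whose coordinates are independent copies of a Gaussian moving average, with a kernel that decays stretched exponentially in space and in frequency. We prove that $\beta_{p,\infty}(r)\leq Cp\,e^{-r^\gamma}$ as soon as the intensity of the zeros is smaller than the volume of the spectrum, even when $F$ is analytic. For bounded spectra with negligible boundary, this threshold cannot be raised.
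\end{abstract}

\section{Introduction}

Limit theorems for a point process are often proved by replacing its restrictions to distant windows with independent copies. By Berbee's lemma \cite{Berbee}, the price of this replacement is a $\beta$-mixing coefficient. Poinas \cite{Poinas} bounded the coefficient $\beta_{p,q}(r)$, which compares two sets of volumes $p$ and $q$ at distance $r$, by means of the intensity functions of the process. He pointed out that the resulting bound for determinantal processes says nothing about $\beta_{p,\infty}(r)$, although most limit theorems ask for this coefficient. It is natural to wonder whether fast decorrelation of the intensity functions is enough to control it and, if not, what the right condition is.

Zeros of smooth Gaussian fields are a good test for this question. Their intensity functions are explicit, and are known to decorrelate for the Gaussian entire function \cite{NS12} and for stationary processes on the line \cite{AL}. However, mixing cannot be inherited from the field when the latter is analytic, since it is then determined by its restriction to any ball. The decoupling results of \cite{BMR,MV} apply to such fields, but they concern topological events, which do not see small displacements of the zeros. The exact positions can carry information over arbitrary distances. The zeros of the Gaussian entire function outside a disc determine the number and the sum of those inside \cite{GP}. Some Gaussian processes whose spectral measure is a Bernoulli convolution have maximally rigid zeros \cite{LR}. Under a nondegeneracy condition, a signal with less than one octave of bandwidth is determined up to a factor by its zeros \cite{Logan}. We know of no published bound on $\beta_{p,\infty}$ for the zeros of an analytic stationary Gaussian field.

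Our goal is to prove such a bound under a sharp condition. We consider fields $F:\R^d\to\R^d$ with independent, identically distributed coordinates satisfying the decay assumption (H) below. Let $\rho$ be the intensity of the zeros and $S$ the set where the spectral density is positive. The volume $\mu(S)$ is the critical density of Landau's sampling theory \cite{Landau}. We show that the zeros are $\beta$-mixing at a stretched exponential rate whenever $\rho<\mu(S)$. The bound is linear in the volume of one set and does not involve the volume of the other. Its exponent does not deteriorate near the threshold, and no assumption is made on the shape of $S$. When $S$ is bounded with negligible boundary and $\rho>\mu(S)$, mixing fails. On the line, the intensity functions decorrelate at a stretched exponential rate in both regimes, so their decay cannot decide whether $\beta_{p,\infty}$ vanishes.

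The proof starts from the truncation of the white noise and the Cameron--Martin formula, as in \cite{MV}. Truncation moves every zero a little, and we have to put all of them back exactly with a small function whose spectrum lies in $S$. For a general $S$, this interpolation problem cannot be solved by counting points. We first show, with no rate, that the zeros impose independent conditions on such functions. This is an analogue of the general position theorem for hyperplane sections of a curve \cite[Chapter III]{ACGH}, with dimensions counted in the sense of von Neumann, as in \cite{Rieffel}. It takes care of all but a small proportion of the zeros. The main quantitative step is then to treat an arbitrary sparse set of zeros, by combining a bound on the intensity functions of all orders with the Remez inequality.

Section \ref{S2} contains the definitions and some local estimates. The mixing inequality is stated and proved in Section \ref{S3}. In Section \ref{S4}, we apply it to band-limited fields and show that its hypothesis is optimal.

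\section{Preliminaries}\label{S2}

\subsection{Gaussian zeros and their intensities}

We write $\mu$ for the Lebesgue measure, $|Y|$ for the cardinality of a set $Y$, $B(x,r)$ for a closed ball and $B_r=B(0,r)$. The \emph{cells} are the cubes $I_k=k+[0,1)^d$, $k\in\Z^d$, and $\Lambda_\ell=[-\ell,\ell)^d$ for integers $\ell\geq1$. The Fourier transform is $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}\der x$, and the spectrum of $u$ is the support of $\hat u$. For a compact set $Q$, let $PW_Q$ be the space of functions in $L^2(\R^d)$ whose Fourier transform vanishes outside $Q$. Its elements are real analytic and satisfy the Plancherel--P\'olya inequality
\begin{equation}\label{PP}
\sum_{k\in\Z^d}\|u\|^2_{C^2(k+[-1,2]^d)}\leq C\|u\|_2^2 .
\end{equation}

Throughout the paper $F=\psi*W$, where $W$ is an $\R^d$-valued white noise on $\R^d$ and $\psi\neq0$ is a real continuous function such that, for some $\alpha\in(0,1]$,
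\begin{equation}\tag{H}
|\psi(x)|\leq Ce^{-|x|^\alpha}\quad\text{and}\quad|\hat\psi(\xi)|\leq Ce^{-|\xi|^\alpha}.
\end{equation}
The coordinates of $F$ are independent and smooth, with spectral density $s=|\hat\psi|^2$. The set $S=\{s>0\}$ is open and symmetric. We write $Z(f)$ for the zero set of a map $f$, and we put $Z=Z(F)$ and $N_k=|Z\cap I_k|$.

The letter $\gamma$ denotes a positive exponent that depends only on $d$ and $\alpha$ and may decrease from line to line. The constants $C$ and $c$ may also depend on $\psi$ and on parameters that have been fixed. The derivatives of $\psi$ are bounded, so by interpolation each of them decays stretched exponentially. Sobolev's inequality then gives, for every Borel set $H$,
\begin{equation}\label{trunc}
\E\|\psi*(W1_H)\|_{C^1(\bar I_k)}\leq Ce^{-\dist(I_k,H)^\gamma}.
\end{equation}

We use the Kac--Rice formula in the following form \cite[Chapter 6]{AW}, \cite{AAL}. Let $X$ be a smooth Gaussian field from an open set $U\subset\R^d$ to $\R^d$, not necessarily centred. Suppose that $X(\mathbf z)=(X(z_1),\dots,X(z_n))$ has a density $p_{X(\mathbf z)}$ whenever the $z_i$ are distinct. Then the zeros of $X$ are a.s.\ nondegenerate and, for measurable $\Psi\geq0$,
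\begin{equation}\label{KR}
\E\sum^{\neq}_{\mathbf z\in Z(X)^n}\Psi(\mathbf z,X)=\int_{U^n}\E\Big[\Psi(\mathbf z,X)\prod_i|\det\nabla X(z_i)|\;\Big|\;X(\mathbf z)=0\Big]p_{X(\mathbf z)}(0)\,\der\mathbf z .
\end{equation}
Conditional laws are defined by Gaussian regression. The formula is usually stated for continuous weights, and it extends because both sides are measures. With $X=F$ and $\Psi=1$, the integrand is the $n$-th order intensity function $\rho_n$ of $Z$. In particular, the intensity is
\begin{equation}\label{rho}
\rho=d!\,\mu(B_1)\sqrt{\det\Sigma},\qquad\text{where }\Sigma=\frac{\int\xi\xi^{T}s(\xi)\der\xi}{\int s(\xi)\der\xi}.
\end{equation}
A set is \emph{$M$-separated} if its points are at mutual distances at least $M$.

\begin{lem}\label{intens}
There is an integer $M>\sqrt d$ such that $\rho_n\leq C^n$ on $M$-separated $n$-tuples, for all $n$. Moreover, $\rho_2(x,y)\leq C(1+|x-y|^{1-d})$.
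\end{lem}
\begin{proof}
For large $M$, the covariance matrix of $F(\mathbf z)$ is diagonally dominant, so $p_{F(\mathbf z)}(0)\leq C^n$. The covariance of $(\nabla F(z_i))_i$ has bounded operator norm, and conditioning only decreases it. We also have $\prod_i|\det\nabla F(z_i)|\leq(n^{-1}\sum_i|\nabla F(z_i)|^2)^{nd/2}$. Hence the conditional expectation in \eqref{KR} is at most $C^n\,\E(\chi^2_{nd^2}/n)^{nd/2}\leq C^n$.

For $\rho_2$, the density factor is at most $C(1+|x-y|^{-d})$. If $F(x)=F(y)=0$ and $|x-y|\leq1$, Taylor's formula gives $|\det\nabla F(x)|\leq C|x-y|\,\|F\|^d_{C^2(B(x,1))}$. We conclude because conditioning a centred Gaussian field to vanish does not increase the moments of a norm.
\end{proof}

\subsection{Mixing}

For Borel sets $A$ and $B$, let $\beta(A,B)$ be the total variation distance between the law of $(Z\cap A,Z\cap B)$ and the product of its marginals. We normalize this distance so that it is at most $1$. As in \cite{Poinas}, we put
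$$\beta_{p,q}(r)=\sup\{\beta(A,B):\mu(A)\leq p,\ \mu(B)\leq q,\ \dist(A,B)>r\},$$
where $q=\infty$ is allowed. The quantity $\beta(A,B)$ is nondecreasing in each set and continuous along increasing sequences of sets. We write $[A]$ for the set of $k\in\Z^d$ such that $I_k$ meets $A$.

\subsection{Stability of the zeros}

Let $\Delta(x)$ be the distance from $x$ to the union of the boundaries of the cells, and put $\Phi_f=|f|+\Delta\,|\det\nabla f|$. We define $\tau_k$ as the smallest $t\geq1$ such that $\|F\|_{C^2}\leq e^t$ and $\Phi_F\geq e^{-t}$ on $k+[-1,2]^d$. The next lemma adapts arguments of Nazarov and Sodin \cite{NS16}.

\begin{lem}\label{local}
We have $\P(\tau_k>t)+\P(N_k>t)\leq Ce^{-t^\gamma}$. Moreover, there is $\kappa=\kappa(d)$ such that:
\begin{itemize}
\item[(i)] A zero $z\in I_k$ satisfies $\|\nabla F(z)^{-1}\|\leq e^{\kappa\tau_k}$ and is at distance at least $e^{-\kappa\tau_k}$ from all other zeros.
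\item[(ii)] If $\epsilon=e^{\kappa\tau_k}\|g\|_{C^1(\bar I_k)}\leq1$, then $F+g$ has exactly $N_k$ zeros in $\bar I_k$. They are interior and nondegenerate, and they can be matched with those of $F$ at distances at most $\epsilon$. Also, $|\det\nabla(F+g)|\geq(1-\epsilon)|\det\nabla F|$ on $Z\cap I_k$.
\end{itemize}
\end{lem}
\begin{proof}
At a zero in $I_k$ we have $|\det\nabla F|\geq e^{-\tau_k}$. Point (i) and the last claim of (ii) follow from this and from the $C^2$ bound. For $\theta\in[0,1]$ we have $\Phi_{F+\theta g}\geq e^{-\tau_k}/2$ on $\bar I_k$. So the zeros of $F+\theta g$ remain interior and nondegenerate as $\theta$ varies, and the implicit function theorem gives the rest of (ii).

The variables $F(x)$ and $\nabla F(x)$ are independent and nondegenerate, and
$$\Phi_F^{-d-1/2}\leq|F|^{-d+1/4}(\Delta|\det\nabla F|)^{-3/4}.$$
Hence $J=\int_{[-2,3]^d}\Phi_F^{-d-1/2}$ has a finite mean. Put $L=1+\|F\|_{C^2([-2,3]^d)}$, which has Gaussian tails. The function $\Phi_F$ is $CL^d$-Lipschitz on this cube. If it is at most $\epsilon\leq1$ at a point of $[-1,2]^d$, then $J\geq cL^{-d^2}\epsilon^{-1/2}$. Markov's inequality gives the tail of $\tau_0$.

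In the spectral representation of $F$, replace $e^{2\pi i\xi\cdot x}$ by its Taylor polynomial of degree $n$ when $|\xi|\leq cn$, and by $0$ otherwise. This gives a polynomial map $P_n$ with $\E\|F-P_n\|_{C^1(\bar I_0)}\leq Ce^{-n^\gamma}$. By (ii) and B\'ezout's theorem, $N_0\leq n^d$ outside an event of probability $Ce^{-n^\gamma}$.
\end{proof}

\subsection{Von Neumann dimension}

Let $G$ be an independent copy of $F$. The group $\Z^d$ acts ergodically on $(F,G)$ by translations. A random point set, subspace or operator is \emph{covariant} if it is a measurable function of $(F,G)$ that commutes with this action. For a covariant set $Y$ we put $\rho_Y=\E|Y\cap I_0|$, which will always be finite. For a covariant closed subspace $V$ of $L^2(\R^d)$ or of $\ell^2(Y)$, with orthogonal projection $\Pi_V$, we put
$$\dim V=\E\operatorname{tr}(1_{I_0}\Pi_V1_{I_0}).$$
Thus $\dim PW_Q=\mu(Q)$ and $\dim\ell^2(Y)=\rho_Y$. The dimension is additive on orthogonal sums, continuous along increasing sequences, and zero only if $V=0$ a.s. If $T$ is a covariant bounded operator defined on $V$, then
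\begin{equation}\label{RN}
\dim V=\dim\ker T+\rk T,\qquad\text{where }\rk T=\dim\overline{\ran T}.
\end{equation}
These facts are standard \cite{LPV,Luck}. The last one follows from the polar decomposition and from the identity $\E\operatorname{tr}(1_{I_0}U^*U1_{I_0})=\E\operatorname{tr}(1_{I_0}UU^*1_{I_0})$ for covariant $U$.

Define $T_Y:PW_Q\to\ell^2(Y)$ by $T_Yu(y)=u(y)/n(y)$, where $n(y)$ is the number of points of $Y$ in the cell of $y$. This operator is bounded by \eqref{PP}. We put
$$\rk_QY=\rk T_Y=\mu(Q)-\dim\{u\in PW_Q:u|_Y=0\}.$$
This number depends only on $Q$ and on the law of $Y$, and it is nondecreasing in $Q$. By \eqref{RN}, for covariant sets $Y'\subset Y$,
\begin{equation}\label{rank}
\rk_QY\leq\min(\rho_Y,\mu(Q))\quad\text{and}\quad0\leq\rk_QY-\rk_QY'\leq\rho_{Y\setminus Y'}.
\end{equation}

\section{$\beta$-mixing of Gaussian zeros below the Landau density}\label{S3}

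Our main result is the following inequality, in which $\mu(S)$ may be infinite.

\begin{theo}\label{main}
Assume (H) and $\rho<\mu(S)$. There are $\gamma=\gamma(d,\alpha)>0$ and $C=C(\psi)$ such that, for all Borel sets $A,B\subset\R^d$,
\begin{equation}\label{main1}
\beta(A,B)\leq C\sum_{k\in[A]}\sum_{l\in[B]}e^{-|k-l|^\gamma},
\end{equation}
and, for all $p,r>0$,
\begin{equation}\label{main2}
\beta_{p,\infty}(r)\leq Cp\,e^{-r^\gamma}.
\end{equation}
\end{theo}

Before proving it, we solve the interpolation problem at the zeros. We then show how a solution controls the effect of a perturbation of $F$ on the law of $Z$.

\subsection{The zeros are in general position}

The first result holds for all values of $\rho$.

\begin{prop}\label{GP}
Let $Q\subset S$ be compact and let $Y\subset Z$ be a covariant set that is a function of $F$. Then $\rk_QY=\min(\rho_Y,\mu(Q))$.
\end{prop}
\begin{proof}
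Suppose that the rank is smaller than this minimum. By \eqref{rank}, this remains true if we delete the points in the cells where $\tau_k$ exceeds a large constant. The set $Y$ is then uniformly separated and $\nabla F^{-1}$ is bounded on it, so we may drop the factor $1/n(y)$ from $T_Y$. Let $\mathcal R=(\ran T_Y)^\perp$. By ergodicity, $\mathcal R$ and $\ker T_Y$ are both a.s.\ nonzero. We finally delete the points of $Y$ at which all the elements of $\mathcal R$ vanish. This leaves $\mathcal R$ unchanged and can only enlarge the kernel.

\emph{Step 1: a perturbation that preserves the rank.} Let $Y_j$ be the set of points of $Y$ lying in cells $I_k$ such that $\|G\|_{C^2(k+[-1,2]^d)}\leq j$. Put
$$(F_t,G_t)=(F\cos t+G\sin t,\;G\cos t-F\sin t).$$
Fix $j$. There is $\eta>0$ such that, for small $t$, each $y\in Y_j$ is within distance $\eta$ of exactly one zero $y_t$ of $F_t$. It satisfies
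$$y_t=y+t\,v(y)+O(t^2),\qquad v(y)=-\nabla F(y)^{-1}G(y),$$
with deterministic constants. Define operators from $PW_Q$ to $\ell^2(Y_j)$ by $T_tu(y)=u(y_t)$ and $T'u(y)=v(y)\cdot\nabla u(y)$. By \eqref{PP}, $T'$ is bounded and $\|T_t-T_0-tT'\|=O(t^2)$.

Let $Y_j^t$ be the set defined from $(F_t,G_t)$ as $Y_j$ is from $(F,G)$. It has the same law as $Y_j$, hence the same rank. The rotation is a continuous measure preserving flow, so it acts continuously on $L^1$. Therefore, for any ball, the probability that $Y_j$ meets it and $Y_j^t$ does not tends to $0$ with $t$. Cover $I_0$ by finitely many balls of diameter less than $\eta$. If such a ball contains $y\in Y_j$ and a point of $Y_j^t$, that point is $y_t$. So the intensity of the points $y_t\notin Y_j^t$ tends to $0$, and \eqref{rank} gives
\begin{equation}\label{usc}
\rk T_t\leq\rk T_0+o(1).
\end{equation}

\emph{Step 2: the first order condition.} Let $\Pi$ be the projection on $\mathcal R_j=(\ran T_0)^\perp=\mathcal R\cap\ell^2(Y_j)$. We claim that $\Pi T'=0$ on $\ker T_0$ a.s. If not, the spectral theorem gives $a>0$ and a covariant subspace $V_1\subset\ker T_0$, of positive dimension, on which $\|\Pi T'u\|\geq a\|u\|$. It also gives $a'>0$ and a covariant subspace $V_2\subset(\ker T_0)^\perp$, with $\dim V_2\geq\rk T_0-\frac12\dim V_1$, on which $\|T_0u\|\geq a'\|u\|$.

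Suppose that $T_tu=0$ with $u=u_1+u_2\in V_1\oplus V_2$ and $t>0$. Then $a'\|u_2\|\leq Ct\|u\|$. Since $\Pi T_0=0$, we also have $\|\Pi T'u\|\leq Ct\|u\|$, so $a\|u_1\|\leq Ct\|u\|+C\|u_2\|$. For small $t$ this forces $u=0$. Thus $\rk T_t\geq\rk T_0+\frac12\dim V_1$, which contradicts \eqref{usc} and proves the claim.

\emph{Step 3: conclusion.} We have $\dim\mathcal R_j\geq\dim\mathcal R-\rho_{Y\setminus Y_j}$, so $\bigcup_j\mathcal R_j$ is dense in $\mathcal R$. Condition on $F$ and fix $u\in\ker T_Y$ and $\zeta\in\mathcal R$. The sequence $m(y)=\nabla F(y)^{-T}\nabla u(y)$ is square summable, so $v\cdot\nabla u=-m\cdot G$ belongs to $\ell^2(Y)$ a.s. By Step 2 it is orthogonal to each $\mathcal R_j$, hence to $\zeta$. Computing the variance of this scalar product, we get
$$\sum_{\nu=1}^d\int\Big|\sum_{y\in Y}\bar\zeta(y)m_\nu(y)e^{2\pi i\xi\cdot y}\Big|^2s(\xi)\,\der\xi=0 .$$
The exponential sums therefore vanish on $S\supset Q$, which means that $\bar m_\nu\zeta\in\mathcal R$.

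So $\mathcal R$ is invariant under multiplication by $\bar m_\nu$, a sequence that tends to $0$ at infinity. For $\lambda\neq0$, the indicator of the finite set $\{\bar m_\nu=\lambda\}$ is a uniform limit of polynomials in $\bar m_\nu$, by Runge's theorem. Hence $\zeta1_{\{\bar m_\nu=\lambda\}}$ is a finitely supported element of $\mathcal R$. It must be zero, because a nontrivial finite exponential sum cannot vanish on a set of positive measure. Thus $m_\nu\zeta=0$ for all $\nu$ and all $\zeta\in\mathcal R$. By our choice of $Y$, it follows that $\nabla u=0$ on $Y$.

We have shown that $\ker T_Y$ is stable under differentiation. Its elements vanish to infinite order on the nonempty set $Y$ and are analytic. So $\ker T_Y=0$, a contradiction.
\end{proof}

\subsection{Quantitative interpolation at the zeros}

Assume now that $\rho<\mu(S)$. Fix a compact set $Q$ with $\mu(Q)>\rho$ and a number $\delta>0$ such that $Q_j=Q+B_{j\delta}$ is contained in $S$ for $j\leq4$. Put $Q^*=Q_4\cup(-Q_4)$. Fix also a function $\phi$ with spectrum in $B_\delta$ such that
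$$\phi(0)=1,\qquad|\phi|\leq1,\qquad|\phi(x)|+|\nabla\phi(x)|\leq Ce^{-|x|^{2/3}}.$$
One may take for $\hat\phi$ a nonnegative Gevrey bump function. We say that $u$ \emph{isolates $w$ from $Y$} if $u(w)=1$ and $u=0$ on $Y\setminus\{w\}$.

The first lemma shows that most zeros can be isolated from each other at a bounded cost.

\begin{lem}\label{most}
Let $\eta>0$ and $C_0=2^d(1+\E N_0^{4d})$. There are $K$ and $C$ such that, for every $\ell$, the following holds outside an event of probability $Ce^{-\ell^\gamma}$.
\begin{itemize}
\item[(i)] $\sum_{I_k\subset\Lambda_\ell}N_k^{4d}\leq C_0\ell^d$.
\item[(ii)] There is a set $Y\subset Z\cap\Lambda_\ell$, containing all but at most $\eta\ell^d$ points of $Z\cap\Lambda_\ell$, such that each $y\in Y$ is isolated from $Y$ by some $u_y\in PW_{Q_1}$ with $\|u_y\|_2\leq2K$.
\end{itemize}
\end{lem}
\begin{proof}
For $w\in Z$ put
$$\theta(w)=\inf\Big\{\sum_{z\in Z}|\phi(z-w)u(z)-1_{\{z=w\}}|\ :\ u\in PW_Q,\ \|u\|_2\leq K\Big\}\leq1 .$$
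Almost surely, $\theta(w)\to0$ as $K\to\infty$ for all $w$. Otherwise, the Hahn--Banach theorem in $\ell^1(Z)$ gives a bounded sequence $(b_z)$ with $b_w\neq0$ and $\sum_zb_z\phi(z-w)u(z)=0$ for all $u\in PW_Q$. Since $N_k$ grows at most polynomially, this yields a nonzero element of $(\ran T_Z)^\perp$. But $\rk_QZ=\rho$ by Proposition \ref{GP}, so $T_Z$ has dense range. We can thus choose $K$ such that $\E\sum_{w\in Z\cap I_0}\theta(w)\leq2^{-d-2}\eta$.

Let $\Gamma_0$ be either $N_0^{4d}$ or $\sum_{w\in Z\cap I_0}\theta(w)$, and let $\Gamma_k$ be its translates. We claim that, for every fixed $\epsilon>0$,
\begin{equation}\label{LLN}
\P\Big(\sum_{I_k\subset\Lambda_\ell}\Gamma_k>(\E\Gamma_0+\epsilon)(2\ell)^d\Big)\leq Ce^{-\ell^\gamma}.
\end{equation}
For an integer $R$, let $F^R=\psi*(W1_{\Lambda_{2R}})$. Define $\Gamma_0^R$ by replacing $Z$ with $Z(F^R)\cap\Lambda_R$ everywhere in the definition of $\Gamma_0$. We set it to $0$ if this set is infinite or if the result exceeds $R$.

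By \eqref{trunc} and Lemma \ref{local}, the following three facts hold outside an event of probability $Ce^{-R^\gamma}$. In each cell of $\Lambda_R$ we have $N_k^{4d}\leq R$. In each such cell, the zeros of $F$ and $F^R$ are matched at distances at most $Ce^{-R^\gamma}$. Finally, $\sum_{z\in Z\setminus\Lambda_R}e^{-|z|^{2/3}}\leq Ce^{-R^\gamma}$. The map $(z,w)\mapsto\phi(z-w)u(z)$ is $CK$-Lipschitz when $\|u\|_2\leq K$. Hence, for large $R$,
$$\P(|\Gamma_0-\Gamma_0^R|>1/R)\leq Ce^{-R^\gamma},$$
and in particular $\E\Gamma_0^R\leq\E\Gamma_0+o(1)$. The translates $\Gamma_k^R$ lie in $[0,R]$ and are independent when $k$ ranges over a class modulo $4R$. Taking $R=\lfloor\ell^{1/4}\rfloor$ and applying Hoeffding's inequality in each class proves \eqref{LLN}.

This gives (i). It also shows that $Y=\{w\in Z\cap\Lambda_\ell:\theta(w)<1/2\}$ misses at most $\eta\ell^d$ zeros of $\Lambda_\ell$. For $y\in Y$, choose $u$ in the definition of $\theta(y)$ making the sum less than $1/2$, and put $f_y=\phi(\cdot-y)u\in PW_{Q_1}$. The matrix $(f_y(z))_{z,y\in Y}$ is within $1/2$ of the identity as an operator on $\ell^1(Y)$. Its inverse has norm at most $2$, and it gives the functions $u_y$ as combinations of the $f_y$.
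\end{proof}

We have no information on the zeros left over by Lemma \ref{most}, apart from their number. We therefore need a statement that holds for all sparse subsets at once. Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$ in $\sin(x_1/\ell),\dots,\sin(x_d/\ell)$. Its elements are bounded and have spectrum in $B_{n/\ell}$. For distinct points $y,w\in\Lambda_\ell$, choose $j$ maximizing $|y_j-w_j|$ and put
$$l_{y,w}(x)=\frac{\sin(x_j/\ell)-\sin(w_j/\ell)}{\sin(y_j/\ell)-\sin(w_j/\ell)}.$$
This element of $\mathcal P_1$ equals $1$ at $y$ and $0$ at $w$. By Lemma \ref{local}, outside an event of probability $Ce^{-\ell^\gamma}$ we have $\tau_k\leq\ell^{1/4}$ for all the cells of $\Lambda_\ell$. Then
\begin{equation}\label{lin}
\log\|l_{y,w}\|_\infty\leq C\ell^{1/4}\quad\text{for all distinct }y,w\in Z\cap\Lambda_\ell .
\end{equation}

\begin{lem}\label{sparse}
Outside an event of probability $Ce^{-\ell^\gamma}$, the following holds for every nonempty $M$-separated set $Y\subset Z\cap\Lambda_\ell$ and every $w\in(Z\cap\Lambda_\ell)\setminus Y$. There is $P\in\mathcal P_n$ that isolates $w$ from $Y$, with
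$$n+\log\|P\|_\infty\leq C\ell^{1/2}|Y|^{1/(2d)}.$$
\end{lem}
\begin{proof}
An $M$-separated subset of $\Lambda_\ell$ has at most $(2\ell)^d$ points. For $1\leq m\leq(2\ell)^d$, put
$$n=\lceil d\,m^{1/d}\rceil\quad\text{and}\quad a=\Big(\frac m{C_1\ell^d}\Big)^2,$$
where $C_1$ is a large constant. Then $a<1$ and $\mathcal P_n$ has dimension larger than $m$. Equip $\mathcal P_n$ with the normalized $L^2$ norm $\|\cdot\|$ over a period, so that $\|P\|\leq\|P\|_\infty\leq(2n+1)^{d/2}\|P\|$. Let $e_x$ be the functional of evaluation at $x$. For a finite set $X$, put
$$d_X(x)=\dist\big(e_x,\operatorname{span}(e_y:y\in X)\big)=\max\{|P(x)|:P\in\mathcal P_n,\ \|P\|\leq1,\ P|_X=0\}.$$

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that a real polynomial $P$ of degree at most $n$ satisfies $\sup_V|P|\leq(4d\mu(V)/\mu(H))^n\sup_H|P|$, for every convex body $V\subset\R^d$ and every $H\subset V$ of positive measure. If $|X|\leq m$, some $P\in\mathcal P_n$ of norm $1$ vanishes on $X$. We apply the inequality to it on $[-1,1]^d$ in the variables $\sin(x_j/\ell)$, whose Jacobian is at least $c\ell^{-d}$ on $\Lambda_\ell$. This gives
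\begin{equation}\label{remez}
\mu\{x\in\Lambda_\ell:d_X(x)\leq a^n\}\leq Ca\ell^d .
\end{equation}

Call a pair $X\subset Y$ \emph{bad} if $Y\subset Z\cap\Lambda_\ell$ is $M$-separated, $|Y|=m$, $|X|\leq m/2$ and $d_X\leq a^n$ on $Y\setminus X$. By Lemma \ref{intens} and \eqref{remez}, the expected number of bad pairs is at most
$$\sum_{j\leq m/2}C^m\,\frac{(2\ell)^{dj}}{j!}\,\frac{(Ca\ell^d)^{m-j}}{(m-j)!}\leq\Big(\frac{C\ell^da^{1/2}}m\Big)^m\leq e^{-m},$$
if $C_1$ is large enough. We may thus assume that there is no bad pair with $m\geq\ell^{1/4}$, and that \eqref{lin} holds.

Let $Y$ and $w$ be as in the statement, with $|Y|=m\geq\ell^{1/4}$. Choose $X\subset Y$ maximizing $a^{-n|X|}\operatorname{vol}(e_y:y\in X)$, where the volume is that of the spanned parallelotope and equals $1$ for $X=\emptyset$. Comparing $X$ with the sets obtained by adding or removing one point, we get
$$d_X(y)\leq a^n\ \text{ for }y\in Y\setminus X,\qquad d_{X\setminus\{y\}}(y)\geq a^n\ \text{ for }y\in X.$$
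The first inequality implies $|X|>m/2$, as the pair is not bad. By the second, each $y\in X$ is isolated from $X$ by some $P_y\in\mathcal P_n$ with $\|P_y\|\leq a^{-n}$. Then
$$1-\sum_{y\in X}l_{y,w}P_y\ \in\mathcal P_{n+1}$$
isolates $w$ from $X$. Its degree and the logarithm of its uniform norm are at most
$$Cm^{1/d}\log(C_1\ell^d/m)+C\ell^{1/4}\leq C\ell^{1/2}m^{1/(2d)}.$$

We repeat the construction with $Y\setminus X$, and so on. The cardinality is at least halved each time, so these bounds sum to at most $C\ell^{1/2}|Y|^{1/(2d)}$. When fewer than $\ell^{1/4}$ points $y$ remain, we use one factor $l_{w,y}$ for each of them, at a total cost of $C\ell^{1/2}$. The product of all the polynomials has the required properties.
\end{proof}

We now combine the two lemmas and pass to the whole space.

\begin{prop}\label{cardinal}
There are random variables $\ell_k$, with $\P(\ell_k>t)\leq Ce^{-t^\gamma}$, such that the following holds a.s. For every $k$ and every $w\in Z\cap I_k$, there is a real function $v_w\in PW_{Q^*}$ with $v_w(w)=1$,
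\begin{equation}\label{vw}
\sum_{z\in Z\setminus\{w\}}|v_w(z)|e^{|z-w|^{1/2}}\leq\frac1{10}\quad\text{and}\quad|v_w(x)|+|\nabla v_w(x)|\leq Ce^{\ell_k-|x-w|^{2/3}}.
\end{equation}
\end{prop}
\begin{proof}
Fix $b\in(0,1)$ such that $|\phi(x)|\leq e^{-1}$ for $|x|\geq1/(2b)$. We first show that, outside an event of probability $Ce^{-\ell^\gamma}$,
\begin{equation}\label{box}
\text{each }w\in Z\cap\Lambda_\ell\text{ is isolated from }Z\cap\Lambda_\ell\text{ by some }u\in PW_{Q_2}\text{ with }\|u\|_2\leq e^{b\ell}.
\end{equation}
Let $\eta$ be small. We work on the events of Lemmas \ref{most} and \ref{sparse} and of \eqref{lin}, and we take $Y$ from Lemma \ref{most}. If $w\in Y$, put $f=u_w$. Otherwise, take $u_0\in PW_Q$ with $u_0(w)=1$, $|u_0|\leq1$ and $\|u_0\|_2=\mu(Q)^{-1/2}$, and put
$$f=u_0-\sum_{y\in Y}u_0(y)\,l_{y,w}\,u_y .$$
In both cases $f$ isolates $w$ from $Y$, its spectrum lies in $Q_1+B_{1/\ell}$, and $\|f\|_2\leq Ce^{C\ell^{1/4}}$.

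Number the zeros of $\Lambda_\ell$ outside $Y\cup\{w\}$ within each cell. Sort them into classes according to their number $i$ and to the index of their cell modulo $M+1$. Each class is $M$-separated. There are $(M+1)^d$ classes for each $i$, and by Lemma \ref{most} each has at most $\min(\eta,C_0i^{-4d})\,\ell^d$ points. We multiply together the polynomials that Lemma \ref{sparse} gives for the nonempty classes. The product $P$ isolates $w$ from all of them. Its degree and $\log\|P\|_\infty$ are at most
$$C\ell\sum_{i\geq1}\min(\eta,C_0i^{-4d})^{1/(2d)}\leq C\eta^{1/(4d)}\ell,$$
where $C$ does not depend on $\eta$. If $\eta$ is fixed small enough, then $u=Pf$ satisfies \eqref{box} for large $\ell$.

Let $\ell_*$ be a large constant. Define $\ell_k$ as the least $\ell\geq\ell_*$ such that \eqref{box} holds in $k+\Lambda_\ell$ and $|Z\cap(k+\Lambda_j)|\leq C_0j^d$ for all $j\geq\ell$. Its tail is as announced, by the above and by Lemma \ref{most}(i). For $w\in Z\cap I_k$, take $\ell=\ell_k$, $n=\lfloor b\ell\rfloor$ and $u$ from \eqref{box}. Put
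$$v_w(x)=\operatorname{Re}\Big[u(x)\,\phi(x-w)\,\phi\Big(\frac{x-w}n\Big)^n\Big].$$
Its spectrum lies in $Q^*$, and the second bound of \eqref{vw} follows from \eqref{PP}. It vanishes at the other zeros of $k+\Lambda_\ell$. Outside this box we have $|x-w|\geq\ell/2$, so the last factor is at most $e^{-n}$ in modulus and $|v_w(x)|\leq Ce^{-|x-w|^{2/3}}$. With the bound on the number of zeros, this gives the first bound of \eqref{vw} when $\ell_*$ is large.
\end{proof}

\subsection{Change of mean}

The next lemma compares the zeros of two fields that differ by a deterministic map $h$. This map need not belong to the Cameron--Martin space. It is enough to interpolate it at the zeros, and the interpolant only has to depend measurably on them.

Let $V$ be a centred stationary Gaussian field with $d$ independent coordinates of spectral density $\sigma^21_{Q^*}$. For a rapidly decreasing map $u:\R^d\to\R^d$ with spectrum in $Q^*$, put
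$$e_u(V)=\exp\Big(\sigma^{-2}\int V\cdot u-\tfrac12\sigma^{-2}\|u\|_2^2\Big).$$
For a bounded open set $U$ and a finite set $\mathbf z\subset U$, put
$$\Theta_{\mathbf z}(f)=1_{\{Z(f)\cap U=\mathbf z\}}\prod_{z\in\mathbf z}|\det\nabla f(z)|.$$

\begin{lem}\label{shift}
Let $g$ and $h$ be deterministic maps, smooth near $\bar U$, and let $X=g+V$. Suppose that, for $\mathbf z$ in a measurable family $\mathcal Z$ of finite subsets of $U$, we are given a map $u_{\mathbf z}$ as above, measurable in $\mathbf z$ and equal to $h$ on $\mathbf z$. Put
$$L=1_{\{\mathbf z\in\mathcal Z\}}\;e_{u_{\mathbf z}}(V)\;\frac{\Theta_{\mathbf z}(X+h-u_{\mathbf z})}{\Theta_{\mathbf z}(X)},\qquad\text{evaluated at }\mathbf z=Z(X)\cap U.$$
Then the total variation distance between the laws of $Z(X+h)\cap U$ and $Z(X)\cap U$ is at most $\E(1-L)_+$.
\end{lem}
\begin{proof}
Let $\nu_{\mathbf z,b}$ be the law of $V$ given $V(\mathbf z)=b$, multiplied by $p_{V(\mathbf z)}(b)$. When $\mathbf z=\emptyset$, it is the law of $V$. The Cameron--Martin formula reads $\E\Psi(V)=\E[\Psi(V-u)e_u(V)]$. Disintegrating it gives
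\begin{equation}\label{CM}
\int\Psi(f)\,\nu_{\mathbf z,b-u(\mathbf z)}(\der f)=\int\Psi(f-u)\,e_u(f)\,\nu_{\mathbf z,b}(\der f)
\end{equation}
for almost every $b$. For bounded continuous $\Psi$, both sides are continuous in $b$ by the regression formula. So \eqref{CM} holds for all $b$, and then for all measurable $\Psi\geq0$.

By \eqref{KR}, the law of $Z(X+h)\cap U$ has density
$$j_h(\mathbf z)=\int\Theta_{\mathbf z}(g+h+f)\,\nu_{\mathbf z,-g(\mathbf z)-h(\mathbf z)}(\der f)$$
with respect to $\sum_{n\geq0}\der\mathbf z/n!$. For $\mathbf z\in\mathcal Z$, we apply \eqref{CM} with $u=u_{\mathbf z}$ and $b=-g(\mathbf z)$:
$$j_h(\mathbf z)=\int\Theta_{\mathbf z}(g+f+h-u_{\mathbf z})\,e_{u_{\mathbf z}}(f)\,\nu_{\mathbf z,-g(\mathbf z)}(\der f).$$
Keep only the $f$ such that $\Theta_{\mathbf z}(g+f)>0$, and use \eqref{KR} again, this time for $X$. For every measurable family $\mathcal A$ of configurations, we obtain
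$$\P(Z(X+h)\cap U\in\mathcal A)\geq\E[L\,1_{\{Z(X)\cap U\in\mathcal A\}}]\geq\P(Z(X)\cap U\in\mathcal A)-\E(1-L)_+.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of \eqref{main1}]
We may assume that $A$ and $B$ are nonempty finite unions of open cells. We may also assume that their distance $r$ is larger than a fixed constant, since otherwise the bound is trivial. Put
$$U=A\cup B,\qquad D(x)=\max(\dist(x,A),\dist(x,B)).$$
The function $D$ is $1$-Lipschitz and at least $r/2$.

\emph{Step 1: coupling.} Let $H$ be the set of points closer to $A$ than to $B$, and let $\widetilde W$ be an independent copy of $W$. The fields
$$F_A=\psi*(W1_H+\widetilde W1_{H^c})\quad\text{and}\quad F_B=\psi*(\widetilde W1_H+W1_{H^c})$$
are independent copies of $F$. Put $h=F_A-F$ near $\bar A$ and $h=F_B-F$ near $\bar B$. Then $\beta(A,B)$ is the total variation distance between the laws of $Z(F+h)\cap U$ and $Z\cap U$.

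A point $x\in A$ is at distance at least $D(x)/2$ from $H^c$, and a point $x\in B$ is at distance at least $D(x)/2$ from $H$. By \eqref{trunc}, there is $a=a(d,\alpha)\in(0,1/2]$ such that
$$\E\|h\|_{C^1(\bar I_k)}\leq Ce^{-3D(k)^a}\quad\text{for }k\in[U].$$
The map $h$ is a function of $W-\widetilde W$. It is therefore independent of the field $\frac12\psi*(W+\widetilde W)$, whose spectral density $s/2$ is at least $\sigma^21_{Q^*}$ for some $\sigma>0$. After enlarging the probability space, we can write $F=g+V$, where $V$ is as in Lemma \ref{shift} and is independent of $(g,h)$.

\emph{Step 2: interpolation.} Let $\mathcal G$ be the event on which
$$\max(\tau_k,N_k,\ell_k)\leq D(k)^{a/2}\ \text{ for all }k\in\Z^d\quad\text{and}\quad\sum_{k\in[U]}\|h\|_{C^1(\bar I_k)}\,e^{2D(k)^a}\leq1 .$$
By Lemma \ref{local}, Proposition \ref{cardinal} and Markov's inequality, $\P(\mathcal G^c)\leq C\sum_{k\in\Z^d}e^{-D(k)^\gamma}$.

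On $\mathcal G$ we have $\sum_{z\in Z\cap U}|h(z)|e^{D(z)^a}\leq1$, since $r$ is large. Note that $D(z)^a\leq D(w)^a+1+|z-w|^{1/2}$. By \eqref{vw}, the matrix $(v_w(z))_{z,w\in Z}$ is thus within $1/2$ of the identity as an operator on $\ell^1(Z)$ with the weight $e^{D^a}$. So there are vectors $b_w\in\R^d$, with $\sum_w|b_w|e^{D(w)^a}\leq2$, such that $u=\sum_wb_wv_w$ equals $h$ on $Z\cap U$. By \eqref{vw} again, and since $r$ is large,
\begin{equation}\label{small}
|u(x)|+|\nabla u(x)|\leq C\sup_we^{D(w)^{a/2}-D(w)^a-|x-w|^{2/3}}\leq e^{-D(x)^a/2}.
\end{equation}

Let $\mathcal C$ be the set of real maps with spectrum in $Q^*$ such that $|u|+|\nabla u|\leq e^{-D^a/2}$. It is compact for the local $C^1$ topology. Given $h$, let $\mathcal Z$ be the family of finite sets $\mathbf z\subset U$ on which some element of $\mathcal C$ equals $h$. These elements form a compact set, and the relation between $\mathbf z$ and $u$ is closed. We can therefore select one of them, $u_{\mathbf z}$, measurably in $\mathbf z$. By \eqref{small}, we have $Z\cap U\in\mathcal Z$ on $\mathcal G$.

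\emph{Step 3: conclusion.} We apply Lemma \ref{shift} conditionally on $(g,h)$. On $\mathcal G$, with $\mathbf z=Z\cap U$, the map $h-u_{\mathbf z}$ vanishes on $\mathbf z$. For $k\in[U]$, its $C^1$ norm on $\bar I_k$ is at most $Ce^{-D(k)^a/2}\leq e^{-\kappa\tau_k}$. By Lemma \ref{local}(ii), the field $F+h-u_{\mathbf z}$ has no zero in $U$ other than those of $\mathbf z$, and
$$\frac{\Theta_{\mathbf z}(F+h-u_{\mathbf z})}{\Theta_{\mathbf z}(F)}\geq1-C\sum_kN_ke^{\kappa\tau_k-D(k)^a/2}\geq1-C\sum_ke^{-D(k)^a/4}.$$
Moreover, $e_{u_{\mathbf z}}(V)\geq1-C\int(1+|V|)e^{-D^a/2}$. Taking expectations,
$$\beta(A,B)\leq C\sum_{j\in\Z^d}e^{-D(j)^\gamma}.$$
For each $j$, let $k\in[A]$ and $l\in[B]$ index the cells nearest to $j$. Then $D(j)\geq\max(|j-k|,|k-l|/2)-C$. Summing first over the $j$ associated with a given pair $(k,l)$ proves \eqref{main1}.
\end{proof}

The second inequality needs a further argument, because a set of small volume may meet many cells. We treat its thinly spread part with Palm measures, as is done in Poisson approximation \cite{BB}.

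\begin{proof}[Proof of \eqref{main2}]
We always have $\beta(A,B)\leq2\P(Z\cap A\neq\emptyset)\leq2\rho\mu(A)$, so we may assume that $r$ is large. Put $\epsilon=e^{-r^\gamma}$. By \eqref{main1}, for a suitable $\gamma$,
\begin{equation}\label{cells}
\beta(A,B)\leq C\,|[A]|\,\epsilon\quad\text{whenever }\dist(A,B)\geq r/2.
\end{equation}

Let $\P^x$ be the reduced Palm measure at $x$. We first show that the laws of $Z\setminus B(x,r)$ under $\P^x$ and $\P$ are at distance at most $C\epsilon^{1/2}$. Let $\mathcal A$ be an event depending on the configuration outside $B_r$, and consider
$$\sum_{y\in Z\cap I_0}\big(1_{\mathcal A}(Z-y)-\P(\mathcal A)\big).$$
This is a function of $(Z\cap I_0,Z\setminus B_{r-\sqrt d})$ and it is bounded by $N_0$. Its mean is $\rho(\P^0(\mathcal A)-\P(\mathcal A))$, and it is $0$ under the product of the marginals. The claim follows from \eqref{cells} and the Cauchy--Schwarz inequality.

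Now let $A$ be bounded, with $\mu(A)\leq p$ and $\dist(A,B)>r$. Call $k\in[A]$ \emph{light} if $\mu(A\cap B(k,2r))\leq\epsilon^{1/2}$. Let $A_0$ be the part of $A$ lying in the other cells. There are at most $Cr^dp\,\epsilon^{-1/2}$ such cells, so $\beta(A_0,B)\leq Cr^dp\,\epsilon^{1/2}$ by \eqref{cells}.

Let $k$ be light, $A_1=A\cap I_k$ and $A'\subset(A\setminus I_k)\cup B$. We claim that
\begin{equation}\label{light}
\beta(A_1,A')\leq C\mu(A_1)\,\epsilon^{1/(2d)}.
\end{equation}
Let $x\in A_1$. By Lemma \ref{intens}, the probability that the configuration meets $A\cap B(x,r)$ is at most $C\epsilon^{1/(2d)}$, under both $\P$ and $\P^x$. Together with the previous claim, this shows that the laws of $Z\cap A'$ under these two measures are at distance at most $C\epsilon^{1/(2d)}$.

Consider a test function $\Psi(Z\cap A_1,Z\cap A')$ bounded by $1$. Subtracting $\Psi(\emptyset,\cdot)$, we may assume that it vanishes when its first argument is empty, and that it is bounded by $2$. It then differs from $\sum_{x\in Z\cap A_1}\Psi(\{x\},Z\cap A')$ by at most $4n1_{\{n\geq2\}}$, where $n=|Z\cap A_1|$. The mean of this error is
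$$4\rho\int_{A_1}\P^x(Z\cap A_1\neq\emptyset)\,\der x\leq C\mu(A_1)\epsilon^{1/(2d)}.$$
By the Campbell formula, the means of the sum under the joint law and under the product law also differ by at most $C\mu(A_1)\epsilon^{1/(2d)}$. This proves \eqref{light}.

Finally, the triangle inequality gives $\beta(A_1\cup A_2,B)\leq2\beta(A_1,A_2\cup B)+\beta(A_2,B)$. Removing the light cells one at a time, we get $\beta(A,B)\leq Cp(\epsilon^{1/(2d)}+r^d\epsilon^{1/2})$. This is \eqref{main2} with a smaller $\gamma$.
\end{proof}

\section{Application to band-limited fields}\label{S4}

By \eqref{rho}, the hypothesis of Theorem \ref{main} is an explicit inequality on the spectral density. It holds whenever $\mu(S)=\infty$, as for the Bargmann--Fock field $\psi(x)=e^{-|x|^2}$. It also holds whenever $d\leq2$ and $S$ is a ball centred at the origin. Indeed, if $R$ is its radius, then $\rho=2\sqrt\Sigma<2R$ for $d=1$, and $\rho\leq\pi\operatorname{tr}\Sigma<\pi R^2$ for $d=2$. In these examples $F$ is analytic. Summing \eqref{main1} gives the following.

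\begin{cor}
Assume (H) and $\rho<\mu(S)$. Then the tail $\sigma$-algebra of $Z$ is trivial. If $d=1$, the zeros are absolutely regular, with
$$\beta\big((-\infty,0],[r,+\infty)\big)\leq Ce^{-r^\gamma}.$$
\end{cor}

The rate \eqref{main2} also meets the conditions of Bolthausen's central limit theorem \cite{Bolthausen}. That theorem then applies to sums of translates of any function of $Z\cap B_R$ with a moment of order larger than $2$, with a possibly zero limiting variance. No continuity of the function is needed.

We conclude by showing that the threshold in Theorem \ref{main} is optimal.

\begin{prop}\label{opt}
Assume (H), and that $S$ is bounded with $\mu(\partial S)=0$. If $\rho>\mu(S)$, then for every $R$ the set $Z$ is a.s.\ a function of $Z\setminus B_R$. In particular, $\inf_r\beta_{p,\infty}(r)>0$ for all $p>0$.
\end{prop}
\begin{proof}
Put $S_\epsilon=\bar S+B_\epsilon$, so that $\mu(S_\epsilon)\downarrow\mu(S)$ as $\epsilon\downarrow0$. Let $Y_\epsilon$ be the set of zeros that can be isolated from $Z$ by an element of $PW_{S_\epsilon}$. On the functions of $PW_{S_\epsilon}$ that vanish on $Z\setminus Y_\epsilon$, the operator $T_{Y_\epsilon}$ has dense range. We use \eqref{RN}, and then Proposition \ref{GP} for compact sets exhausting $S$, to get
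$$\mu(S_\epsilon)\geq\rk_{S_\epsilon}(Z\setminus Y_\epsilon)+\rho_{Y_\epsilon}\geq\min(\rho,\ \mu(S)+\rho_{Y_\epsilon}).$$
Hence $\rho_{Y_\epsilon}\to0$. The sets $Y_\epsilon$ decrease with $\epsilon$, so a.s.\ $Y_{2\epsilon}\cap B_R=\emptyset$ for small $\epsilon$.

For such an $\epsilon$, every $u\in PW_{S_\epsilon}$ that vanishes on $Z\setminus B_R$ vanishes on $Z$. Otherwise, multiplying $u$ by a trigonometric polynomial with frequencies in $B_\epsilon$ would isolate a point of $Z\cap B_R$ from $Z$. Conversely, let $x\notin Z$ and $\epsilon>0$. The product of a suitable coordinate of $F$ with a Schwartz function whose spectrum lies in $B_\epsilon$ belongs to $PW_{S_\epsilon}$, vanishes on $Z$, and does not vanish at $x$. Therefore $Z$ is the union, over rational $\epsilon>0$, of the sets of common zeros of the spaces $\{u\in PW_{S_\epsilon}:u=0\text{ on }Z\setminus B_R\}$.

For the last claim, take a ball $A$ with $\mu(A)\leq\min(p,1/(2\rho))$. The event $\{Z\cap A=\emptyset\}$ has probability in $(0,1)$, and it is determined by the zeros arbitrarily far from $A$.
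\end{proof}

Both regimes occur in simple examples. For $\hat\psi(\xi)=\exp(-\epsilon/(1-|\xi|^2))$ on the unit ball, assumption (H) holds and $\rho/\mu(S)\to d!\,(d+2)^{-d/2}$ as $\epsilon\to0$. For small $\epsilon$, the zeros are thus $\beta$-mixing if $d\leq5$ and are determined from infinity if $d\geq6$. On the line, take $S=\{a<|\xi|<b\}$ and $s$ close to a constant on $S$. The transition then occurs near $b/a=(7+\sqrt{33})/4\approx3.19$. The case $b\leq2a$ of Logan's theorem \cite{Logan} is always on the non-mixing side, since $\rho>2a$.

For these processes on the line, \cite[Theorem 1.14]{AL} shows that each $\rho_n$ is bounded and factorizes, up to a stretched exponentially small error, when groups of points move apart. This holds on both sides of the transition. So, even among Gaussian zeros, such a decay of the intensity functions does not imply that $\beta_{p,\infty}(r)$ tends to $0$.

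Our results leave the critical case $\rho=\mu(S)$ open. We have not tried to optimize $\gamma$. The constant $C$ of Theorem \ref{main} is not effective, because Proposition \ref{GP} gives no bound on the constant $K$ of Lemma \ref{most}.

\end{document}
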